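\documentclass{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bsc}{{\rm bsc}}
\newcommand{\bec}{{\rm bec}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Extremes of Gallager's Function for Binary-Input Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Among binary-input memoryless symmetric channels of a given capacity, and for each $\rho>-1$, Gallager's function $E_0(\rho)$ with equiprobable inputs is largest for the binary erasure channel, is smallest for the binary symmetric channel, and takes every value in between. This paper gives a short, self-contained proof of this theorem of Guill\'en i F\`abregas, Land and Martinez. The concavity property behind it is read off a first derivative, written as a logarithmic mean, by an argument that treats positive and negative $\rho$ together.
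\end{abstract}

\section{Introduction}

Two channels of equal capacity support the same rates, but their error exponents may differ. Guill\'en i F\`abregas, Land and Martinez \cite{glm} found how far apart the standard exponents can be for binary-input memoryless symmetric (BIMS) channels. A BIMS channel has an input $X\in\{x_0,x_1\}$, an output $Y$ in a finite alphabet, and a transition matrix $P_{Y|X}$ that is symmetric in Gallager's sense \cite[p.~94]{gallager}: its columns, one per output, can be grouped into blocks within which the rows are permutations of one another, and so are the columns. The basic examples are the binary erasure channel (BEC) and the binary symmetric channel (BSC).

We always take equiprobable inputs. These achieve the capacity $C$ of a symmetric channel \cite[Thm.~4.5.2]{gallager}, so $C=I(X;Y)$. The random-coding, sphere-packing and strong converse exponents are computed from Gallager's function $E_0(\rho)\triangleq-\log F(\rho)$, where $\rho>-1$ and
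\begin{equation}
F(\rho)\triangleq\sum_{y}\Bigl(\frac12\sum_x P_{Y|X}(y|x)^{s}\Bigr)^{1+\rho},
\quad s\triangleq\frac1{1+\rho}.
\label{eq:F}
\end{equation}
We write $\log$ for the base-$2$ logarithm, $\ln$ for the natural one, and $\bar a$ for $1-a$.

The main theorem of \cite{glm} describes all possible pairs $\bigl(C,F(\rho)\bigr)$. Its difficult step is to show that $F(\rho)$ of the BSC is concave in the capacity. In \cite{glm}, this is done by computing the second derivative, extracting from it a function of two variables, differentiating twice more with respect to $\rho$, and examining three ranges of $\rho$. Alsan \cite{alsan} and Sakai and Iwata \cite{si16} later recovered the theorem from more general results.

In this paper, we replace that analysis by one observation. Up to a constant factor, the slope of the BSC curve is a logarithmic mean, which is a convex and symmetric function of the tilted crossover probability. The slope is therefore monotone, and this gives the concavity. The rest of the proof needs neither a decomposition of the channel into BSCs nor a continuity argument to fill the region of feasible pairs.

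\section{The Region of Pairs $\bigl(C,F(\rho)\bigr)$}

A BSC with crossover probability $\eps\in[0,\frac12]$ has capacity $c(\eps)$ and $F(\rho)=f(\eps)$, where
\begin{align}
c(\eps)&\triangleq 1+\eps\log\eps+\bar\eps\log\bar\eps,\\
f(\eps)&\triangleq 2^{-\rho}(\eps^s+\bar\eps^s)^{1+\rho}.
\end{align}
The function $c$ is continuous and decreases strictly from $1$ to $0$. In terms of the capacity $C\in[0,1]$, the values of $F(\rho)$ for the BSC and for the BEC, whose erasure probability is $1-C$, are
\begin{align}
F^\bsc(\rho;C)&\triangleq f\bigl(c^{-1}(C)\bigr),\\
F^\bec(\rho;C)&\triangleq 1+(2^{-\rho}-1)C.
\end{align}
Both are continuous in $C$, and both equal $1$ at $C=0$ and $2^{-\rho}$ at $C=1$. Thus $F^\bec$ is the chord of $F^\bsc$.

For $\rho\neq0$, both functions are strictly monotone in $C$ (see Lemma~\ref{lem:concave}). Their inverses $C^\bsc(\cdot)$ and $C^\bec(\cdot)$ are defined on the closed interval with endpoints $1$ and $2^{-\rho}$. For $\rho=0$, both are constant and have no inverse. That value is nominally included in part~2 of \cite[Thm.~1]{glm}, but the inequalities there are then undefined, so we omit it from that part.

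\begin{theorem}[Guill\'en i F\`abregas, Land and Martinez]
\label{th:main}
Let $\rho>-1$. Every BIMS channel obeys the following bounds.
\begin{enumerate}
\item In terms of its capacity $C$,
\begin{equation}
F^\bec(\rho;C)\le F(\rho)\le F^\bsc(\rho;C).
\label{eq:b1}
\end{equation}
\item In terms of its value of $F(\rho)$,
\begin{align}
&C^\bsc\bigl(F(\rho)\bigr)\le C\le C^\bec\bigl(F(\rho)\bigr)
 \quad\text{if }\rho<0,\label{eq:b2}\\
&C^\bec\bigl(F(\rho)\bigr)\le C\le C^\bsc\bigl(F(\rho)\bigr)
 \quad\text{if }\rho>0.\label{eq:b3}
\end{align}
\end{enumerate}
The BEC and the BSC meet their respective bounds with equality. Moreover, a pair of numbers $\bigl(C,F(\rho)\bigr)$ with $0\le C\le1$ arises from a BIMS channel if and only if it satisfies \eqref{eq:b1}. For $\rho\ne0$, this condition is equivalent to the one in part~2.
\end{theorem}

\subsection{Proof of Theorem \ref{th:main}}
\label{sec:proof}

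For $\rho=0$, all three terms in \eqref{eq:b1} equal $1$, and each pair $(C,1)$ arises from a BEC. Assume from now on that $\rho\neq0$.

Following Ar\i kan and Telatar \cite{at} (see \cite[Sect.~II-C]{alsan}), we condition on the output. For $P_Y(y)>0$, let $\eps_y\triangleq\min_xP_{X|Y}(x|y)\in[0,\frac12]$. The two probabilities $P_{Y|X}(y|x)$ are then $2P_Y(y)\eps_y$ and $2P_Y(y)\bar\eps_y$. Hence $C=1-H(X|Y)$ and \eqref{eq:F} become
\begin{equation}
C=\EE[c(\eps_Y)],\qquad F(\rho)=\EE[f(\eps_Y)].
\label{eq:avg}
\end{equation}
The only other ingredient is the concavity property of \cite[Lemma~1]{glm}, stated here in strict form. Its new proof is in the Appendix.

\begin{lemma}
\label{lem:concave}
Let $\rho>-1$ and $\rho\ne0$. As a function of $C\in[0,1]$, $F^\bsc(\rho;C)$ is strictly concave. It is strictly increasing if $\rho<0$ and strictly decreasing if $\rho>0$.
\end{lemma}

A concave function lies above its chord, so
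\begin{equation}
F^\bec\bigl(\rho;c(\eps_Y)\bigr)\le f(\eps_Y)=F^\bsc\bigl(\rho;c(\eps_Y)\bigr).
\label{eq:pointwise}
\end{equation}
Take expectations, using linearity on the left and Jensen's inequality on the right. By \eqref{eq:avg}, the result is \eqref{eq:b1}.

Any value $F(\rho)$ satisfying \eqref{eq:b1} lies between $1$ and $2^{-\rho}$. We may therefore apply $C^\bec$ to the first inequality and $C^\bsc$ to the second. These maps are strictly increasing for $\rho<0$ and strictly decreasing for $\rho>0$, so \eqref{eq:b1} is equivalent to \eqref{eq:b2} and to \eqref{eq:b3}, respectively. Equality for the BEC and the BSC holds by definition.

Finally, let $W^\bec$ and $W^\bsc$ be the transition matrices of the BEC and the BSC of capacity $C$. For $\lambda\in[0,1]$, the $2\times5$ matrix
\begin{equation}
\bigl[\,\lambda W^\bec\;\big|\;\bar\lambda W^\bsc\,\bigr]
\end{equation}
is a BIMS channel, since it inherits the blocks of its two parts. Its distribution of $\eps_Y$ is the mixture, with weights $\lambda$ and $\bar\lambda$, of those of the BEC and the BSC. By \eqref{eq:avg}, it has capacity $C$ and
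\begin{equation}
F(\rho)=\lambda F^\bec(\rho;C)+\bar\lambda F^\bsc(\rho;C).
\end{equation}
Every value allowed by \eqref{eq:b1} has this form. \hfill$\blacksquare$

\subsection{Applications}

We record some consequences of the proof and then compare it with earlier ones.

\paragraph*{Error exponents}
By \eqref{eq:b1}, $E_0(\rho)$ of a BIMS channel is at least that of the BSC and at most that of the BEC of the same capacity. As noted in \cite{glm}, this order is preserved on subtracting $\rho R$ and taking a supremum over $\rho$. The ranges $[0,1]$, $(0,\infty)$ and $(-1,0]$ give the random-coding, sphere-packing and strong converse exponents at rate $R$.

\paragraph*{Cases of equality}
Let $\rho\neq0$. By strict concavity and \eqref{eq:pointwise}, the upper bound in \eqref{eq:b1} is attained exactly when $\eps_Y$ is almost surely constant. The lower bound is attained exactly when $\eps_Y\in\{0,\frac12\}$ almost surely.

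\paragraph*{Other binary-input channels}
In proving the bounds, we used symmetry only to identify $C$ with $I(X;Y)$. Also, \eqref{eq:avg} holds for an arbitrary output alphabet if \eqref{eq:F} is written as an integral of densities. The same proof thus gives the bounds for every binary-input channel with equiprobable inputs, with $I(X;Y)$ in place of $C$. This extension is known \cite{alsan}, \cite[Thm.~4]{si16}.

\paragraph*{Dependence-testing exponent}
This exponent is the maximum of $-\log F_1(\rho)-\rho R$ over $\rho\in[0,1]$, where $F_1(\rho)\triangleq\EE[(2P_{X|Y}(X|Y))^{-\rho}]$. Its extremes depend on a second concavity property, stated in \cite{glm} without a detailed proof. For $0<\rho<1$, we have $F_1(\rho)=\EE[f_1(\eps_Y)]$ with $f_1(\eps)\triangleq2^{-\rho}(\eps^{1-\rho}+\bar\eps^{1-\rho})$, and
\begin{equation}
\frac{f_1'(\eps)}{c'(\eps)}=-2^{-\rho}(1-\rho)(\ln2)\,L(\eps),
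\end{equation}
where $L$ is the function \eqref{eq:L} of the Appendix. Since $L$ decreases on $(0,\frac12]$, the function $f_1\circ c^{-1}$ is concave. As in Section~\ref{sec:proof}, the BEC minimizes and the BSC maximizes $F_1(\rho)$ among BIMS channels of a given capacity. Continuity in $\rho$ extends this to $\rho\in[0,1]$. Hence the exponent is largest for the BEC and smallest for the BSC.

\paragraph*{Connection with earlier proofs}
The plan of bounding a concave curve by its chord and by Jensen's inequality is that of \cite{glm}, where the first derivative of the curve is also computed. Alsan \cite{alsan} compares channels with a common value of $E_0(\rho_1)$ by means of two convexity lemmas with two parameters each, and recovers \eqref{eq:b1} as $\rho_1\to0$. Sakai and Iwata \cite{si16} treat larger input alphabets and identify the feasible region as a convex hull, an idea that our mixture construction shares. Their Lemma~2 contains the strict concavity in Lemma~\ref{lem:concave}. Its proof, like that of the version for two R\'enyi orders in \cite[Lemma~5]{si17}, follows the sign analysis of \cite{glm}. The case $\rho=1$, which corresponds to the Bhattacharyya parameter, is also treated by convexity in \cite{ja}.

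The tools used in the Appendix are classical. The tilted probability $\delta$ comes from Gallager's treatment of the BSC \cite[p.~146]{gallager}, and the integral in \eqref{eq:L} is the usual representation $\int_0^1a^tb^{1-t}\,dt$ of the logarithmic mean of $a$ and $b$ \cite{bhatia}. What this paper adds is their combination, in which convexity and symmetry of the slope replace the sign analysis of its derivative.

\appendix[Proof of Lemma \ref{lem:concave}]

Let $C=c(\eps)$ with $0<\eps<\frac12$, and put
\begin{equation}
\delta\triangleq\frac{\eps^s}{\eps^s+\bar\eps^s}.
\end{equation}
Since $\delta/\bar\delta=(\eps/\bar\eps)^s$, the number $\delta$ lies in $(0,\frac12)$ and decreases strictly as $C$ grows. Using $s-1=-\rho s$, we get
\begin{align}
f'(\eps)&=2^{-\rho}(\eps^s+\bar\eps^s)^{\rho}\bigl(\eps^{-\rho s}-\bar\eps^{-\rho s}\bigr)\notag\\
&=2^{-\rho}\bigl(\delta^{-\rho}-\bar\delta^{-\rho}\bigr),\\
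c'(\eps)&=\log(\eps/\bar\eps)=(1+\rho)\log(\delta/\bar\delta).
\end{align}
The slope of the BSC curve is therefore
\begin{equation}
\frac{dF^\bsc(\rho;C)}{dC}=\frac{f'(\eps)}{c'(\eps)}
=-\frac{2^{-\rho}\ln2}{1+\rho}\,L(\delta),
\label{eq:slope}
\end{equation}
where
\begin{equation}
L(\delta)\triangleq\frac{\delta^{-\rho}-\bar\delta^{-\rho}}{\ln\bar\delta-\ln\delta}
=\int_0^1\rho\,\bigl(\delta^t\,\bar\delta^{1-t}\bigr)^{-\rho}\,dt.
\label{eq:L}
\end{equation}
The last equality follows by integrating an exponential in $t$. The integral defines $L$ on all of $(0,1)$ and shows that $L$ has the sign of $\rho$. With \eqref{eq:slope}, this proves the monotonicity claims.

For $0<t<1$, the weighted geometric mean $\delta^t\bar\delta^{1-t}$ is strictly concave in $\delta\in(0,1)$, by H\"older's inequality. The map $u\mapsto\rho u^{-\rho}$ is strictly decreasing and convex for $u>0$, because its derivative $-\rho^2/u^{1+\rho}$ is negative and increasing. The integrand in \eqref{eq:L} is the composition of these two functions, so it is strictly convex in $\delta$, and so is $L$.

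Since $L(\delta)=L(1-\delta)$, the strictly convex function $L$ has its minimum at $\frac12$ and decreases strictly on $(0,\frac12]$. Thus, as $C$ grows, $\delta$ falls, $L(\delta)$ rises, and the slope \eqref{eq:slope} decreases strictly. As $F^\bsc(\rho;C)$ is continuous on $[0,1]$, it is strictly concave there. \hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem{glm}
A. Guill\'en i F\`abregas, I. Land, and A. Martinez, ``Extremes of error exponents,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~4, pp.~2201--2207, Apr. 2013, arXiv:1212.1098.

\bibitem{gallager}
R. G. Gallager, \emph{Information Theory and Reliable Communication}. New York: Wiley, 1968.

\bibitem{alsan}
M. Alsan, ``Extremality for Gallager's reliability function $E_0$,'' arXiv:1312.4468, 2013.

\bibitem{si16}
Y. Sakai and K. Iwata, ``Relations between conditional Shannon entropy and expectation of $\ell_\alpha$-norm,'' arXiv:1602.04577, 2016.

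\bibitem{at}
E. Ar\i kan and E. Telatar, ``BEC and BSC are $E_0$ extremal,'' unpublished note, 2008, as reported in \cite{alsan}.

\bibitem{si17}
Y. Sakai and K. Iwata, ``Sharp bounds on Arimoto's conditional R\'enyi entropies between two distinct orders,'' arXiv:1702.00014, 2017.

\bibitem{ja}
T. S. Jayram and E. Ar\i kan, ``A note on some inequalities used in channel polarization and polar coding,'' arXiv:1607.00355, 2016.

\bibitem{bhatia}
R. Bhatia, ``The logarithmic mean,'' \emph{Resonance}, vol.~13, no.~6, pp.~583--594, 2008.

\end{thebibliography}

\end{document}
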